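# DUET: The Optimal Price of Learning Adversarially Robust Features without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust unsupervised domain adaptation (UDA) calls for a feature extractor with two properties: no attack moves the distribution of the target features, and those features still determine the target labels. The second property cannot be checked without labels, and so far it has been assumed or pursued heuristically. We determine how well both can be guaranteed from unlabeled data alone.

Let the hypothesis class have VC dimension $d$ and dual VC dimension $d^*$, and suppose some hypothesis has adversarial loss $\eta$ on the unknown task. For every threat model, our algorithm DUET uses $n$ unlabeled examples to achieve both properties with error
$$O\Big(\sqrt{d^*\big(\eta+\tfrac dn\log\tfrac nd\big)}\Big).$$
Once $n\ge d(d^*)^2$, this is minimax optimal among deterministic extractors up to a constant, and stochastic extractors can gain at most a factor $\sqrt{\log d^*}$.

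A single realizable task is robustly learnable from $O(d/\varepsilon)$ labeled examples. Robust features therefore cost much more: $\tilde\Theta(dd^*/\varepsilon^2)$ unlabeled examples. This can be exponential in $d$, and for halfspaces under $\ell_\infty$ attacks it is quadratic in the dimension. When each input has at most $M$ perturbations and the marginal is known, noise removes the dependence on the class, and the optimal error is $\Theta((M\eta)^{1/3})$.

## 1 Introduction

Many UDA methods write the classifier as $f\circ g$, where $g$ extracts features and $f$ is a head. They train $g$ so that source and target features look alike. The bound behind this approach also contains an *ideal joint loss*, which measures how much label information $g$ has kept [Ben-David et al., 2010]. This term involves target labels, so analyses usually take it to be small.

Under attack the assumption is harder to accept. Wang et al. [2024] bound the adversarial target loss by the source loss, a domain divergence and an ideal joint loss, with the last two evaluated on a worst-case perturbation of the target. The extractor must now discard whatever an attacker can change while keeping whatever the unseen labels depend on. Those authors observe that the ideal joint loss may grow in this setting and suggest controlling it through the choice of $g$. Their method, DART, does so with pseudo-labels, without a guarantee.

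We ask whether both worst-case terms can be made provably small before any label is seen. If they can, robustness is acquired once, and any standard UDA method can be run on the resulting features. There is reason for hope: stability is a label-free property, and for a single task robustness was recently shown to cost no extra samples [Montasser, 2026; Hanneke and Shaeiri, 2026]. We find that it is possible, and we determine the price.

1. **An optimal extractor.** For every VC class and threat model, DUET makes both terms $O(\sqrt{d^*\rho})$, where $\rho=\eta+\frac dn\ln\frac{2en}{d}$ (Theorem 3.1). It needs no bound on the adversarial VC dimension or on the size of the perturbation sets.
2. **Matching lower bounds.** The square root, the factor $d^*$ and the logarithm are all necessary (Theorem 3.3). The bounds allow arbitrary feature spaces and extend to stochastic extractors. Up to logarithms they hold for halfspaces under $\ell_\infty$ attacks.
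3. **A robust UDA bound.** On DUET's features, the adversarial target loss obeys the standard UDA bound with the *clean* divergence, and the remaining term is provably small (Corollary 3.2).
4. **The role of noise.** With at most $M$ perturbations per input, deterministic extractors can fail completely. Stochastic ones achieve $\Theta((M\eta)^{1/3})$ with no restriction on the class (Theorem 3.4).

### 1.1 Related Work

**Robust UDA.** Deng et al. [2023], Wang et al. [2024] and Yang et al. [2025] bound the adversarial target loss of a given model. These bounds leave open whether an extractor that makes their terms small exists or can be learned. Awais et al. [2021] take robust features from an external pretrained model.

**Robust features without labels.** Garg et al. [2018] pose the problem of learning robust features and construct spectral ones. They note that these features carry no guarantee of label information, and they raise sample complexity as a direction. Nguyen et al. [2022] and Nern et al. [2023] bound a head's adversarial loss by its clean loss plus the sensitivity of the features; our inequality (2) is of this kind. Schlarmann et al. [2024] train such encoders at scale, and Kowalczuk et al. [2024] find that their robustness carries over poorly across tasks. Dimension-dependent barriers are known for additive noise [Blum et al., 2020]. We know of no earlier minimax rate for the problem.

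**Robust learning of one task.** Montasser et al. [2019] gave the bound $\tilde O(dd^*/\varepsilon)$. Montasser [2026] and Hanneke and Shaeiri [2026] removed the factor $d^*$, and we use the latter's learner as a subroutine. Our results show that for features the product $dd^*$ cannot be removed.

**Techniques.** Running a learner on all labelings of an unlabeled sample follows Hopkins et al. [2022]. Combining the minimax theorem with the dual class is inspired by Moran and Yehudayoff [2016]. Our attack on stochastic extractors resembles tracing attacks in privacy [Dwork et al., 2015]. The walk in Theorem 3.4 runs on a version of the augmentation graph of HaoChen et al. [2021].

## 2 Problem Setup and Preliminaries

**Hypotheses and attacks.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d\ge1$. Its dual VC dimension $d^*\ge1$ is the largest number of hypotheses on which the points of $\mathcal X$ realize every sign pattern. One always has $d^*<2^{d+1}$ and $d<2^{d^*+1}$ [Assouad, 1983]. A threat model assigns to each $x$ a set $\mathcal B(x)\subseteq\mathcal X$ containing $x$. An *attack* is a map $T$ with $T(x)\in\mathcal B(x)$.

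We make the customary measurability assumptions, which are vacuous for countable $\mathcal X$. The letters $c,C$ denote positive absolute constants whose values may change.

**Extractors.** An extractor $g$ maps $\mathcal X$ to an arbitrary feature space $\mathcal Z$. It is either *deterministic* or *stochastic*; a stochastic extractor uses fresh noise at every evaluation. A head is any map $f:\mathcal Z\to\{\pm1\}$. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, put
$$L(f\circ g;\mathcal D)=\Pr[f(g(x))\ne y],\qquad L_{\rm adv}(f\circ g;\mathcal D)=\mathbb E_{(x,y)}\sup_{z\in\mathcal B(x)}\Pr[f(g(z))\ne y].$$
We call $\mathcal D$ an *$\eta$-robust task* if $L_{\rm adv}(h;\mathcal D)\le\eta$ for some $h\in\mathcal H$. Its marginal on $\mathcal X$ is denoted $Q$.

**Definition 2.1 (Worst-case divergence).** With $x\sim Q$ and the supremum taken over attacks,
$$\operatorname{div}(g;Q)=\sup_T\ \mathrm{TV}\big(\text{law of }g(x),\ \text{law of }g(T(x))\big).$$

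For $\psi:\mathcal Z\to[0,1]$, let $\phi(x)=\mathbb E\,\psi(g(x))$ and $\operatorname{osc}_\phi(x)=\sup_{z,z'\in\mathcal B(x)}(\phi(z)-\phi(z'))$. Taking one attack that nearly maximizes $\phi$ and one that nearly minimizes it gives
$$\mathbb E_Q\operatorname{osc}_\phi\le2\operatorname{div}(g;Q).\tag{1}$$
Consequently, for every head and every task with marginal $Q$,
$$L_{\rm adv}(f\circ g;\mathcal D)\le L(f\circ g;\mathcal D)+2\operatorname{div}(g;Q).\tag{2}$$
Conversely, when the label is constant, $\sup_f(L_{\rm adv}-L)$ equals $\operatorname{div}(g;Q)$. So a small divergence is necessary and sufficient for all heads to inherit robustness from $g$.

For deterministic $g$, let $\operatorname{ins}(g;Q)$ be the probability that $g$ is not constant on $\mathcal B(x)$. Clearly $\operatorname{div}\le\operatorname{ins}$. If $\mathcal X$ is finite, averaging (1) over a uniformly random $\{0,1\}$-valued $\psi$ gives
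$$\operatorname{ins}(g;Q)\le4\operatorname{div}(g;Q).\tag{3}$$

**Definition 2.2 (Price of label-free features).** Put
$$\mathcal E(g;\mathcal D)=\underbrace{\operatorname{div}(g;Q)}_{\text{worst-case divergence}}+\underbrace{\inf_fL(f\circ g;\mathcal D)}_{\text{ideal loss}},\qquad \mathcal R_n=\inf_{\text{learner}}\ \sup_{\mathcal D\ \eta\text{-robust}}\mathbb E\,\mathcal E(g;\mathcal D).$$
The learner knows $\mathcal H$, $\mathcal B$ and $\eta$. It sees $n$ independent draws from $Q$ and may use randomness in choosing $g$. We write $\mathcal R_n^{\rm det}$ or $\mathcal R_n^{\rm sto}$ according to the extractors allowed. If the learner is given $Q$ itself we write $\mathcal R_\infty$, so that $\mathcal R_\infty\le\mathcal R_n$.

With unrestricted heads, the population version of the worst-case term of Wang et al. [2024] is at least $c\,\mathcal E(g;\mathcal D_T)$ for any source, by the triangle inequality. By (2), it is at most $C\,\mathcal E(g;\mathcal D_T)$ when the source equals the target. Thus $\mathcal E$ is the part of that term which remains when there is no natural shift.

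### 2.1 Standard Learning Theory

We use two known results.

**Theorem 2.1 (consequence of Hanneke and Shaeiri [2026, Theorem 1]).** There is an absolute constant $C_0$ with the following property. For every $\mathcal H$ and $\mathcal B$ there is a learner that, given $n$ labeled examples from any $\mathcal D$, returns $u:\mathcal X\to\{\pm1\}$ such that, with probability at least $1-\delta$,
$$L_{\rm adv}(u;\mathcal D)\le C_0\Big(\inf_{h\in\mathcal H}L_{\rm adv}(h;\mathcal D)+\frac{d+\ln(1/\delta)}n\Big).$$

**Theorem 2.2 (Haussler et al. [1994]).** Every binary class of VC dimension $k$ has a prediction rule $\Pi$ such that, for every member $\varphi$ of the class and i.i.d. points $a_1,\dots,a_N,a$ from any distribution,
$$\Pr\big[\Pi\big((a_i,\varphi(a_i))_{i\le N},\,a\big)\ne\varphi(a)\big]\le\frac k{N+1}.$$

## 3 Theory of Label-Free Robust Features

For $n\ge d$, write
$$\rho=\eta+\frac dn\ln\frac{2en}d.$$
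Up to the logarithm, $\rho$ is the adversarial loss achievable on one task with labels. Our first theorem gives the corresponding guarantee for features. Its proof is in Appendix A.

**Theorem 3.1 (Upper bound).** For every $\mathcal H$ and $\mathcal B$, DUET takes $3n$ unlabeled examples. It returns a deterministic extractor $g:\mathcal X\to\{\pm1\}^N$ with $N=\lceil\sqrt{d^*/\rho}\,\rceil$, and a list $\mathcal F_0$ of at most $(en/d)^d$ heads. For every $\eta$-robust task $\mathcal D$,
$$\mathbb E\Big[\operatorname{ins}(g;Q)+\min_{f\in\mathcal F_0}L_{\rm adv}(f\circ g;\mathcal D)\Big]\le C\sqrt{d^*\rho}.$$
In particular, $\mathcal R^{\rm det}_{3n}\le C\sqrt{d^*\rho}$.

The features are exactly constant on most perturbation sets, so a head needs no adversarial training. For UDA this has the following consequence.

**Corollary 3.2 (Robust UDA).** Suppose that $L(h;\mathcal D_S)+L_{\rm adv}(h;\mathcal D_T)\le\eta$ for some $h\in\mathcal H$. From $3n$ unlabeled examples of each domain one can learn $g$ and $\mathcal F_0$ such that, for every class of heads $\mathcal F\supseteq\mathcal F_0$ and every $f\in\mathcal F$,
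$$L_{\rm adv}(f\circ g;\mathcal D_T)\le\underbrace{L(f\circ g;\mathcal D_S)}_{\text{clean source loss}}+\underbrace{\tfrac12d_{\mathcal F\Delta\mathcal F}}_{\text{clean divergence}}+\ \xi,\qquad\mathbb E\,\xi\le C\sqrt{d^*\rho}.$$
Here $\frac12d_{\mathcal F\Delta\mathcal F}=\sup_{f_1,f_2\in\mathcal F}\big|\Pr_{\mathcal D_S}[f_1\circ g\ne f_2\circ g]-\Pr_{\mathcal D_T}[f_1\circ g\ne f_2\circ g]\big|$, and $\xi$ does not depend on $\mathcal F$ or $f$.

The assumption concerns only the two domains and the class, and says nothing about the learned features. Neither a supremum over attacks nor a target label enters the first two terms.

The next theorem, proved in Appendix B, shows that the loss from $\rho$ to $\sqrt{d^*\rho}$ is unavoidable.

**Theorem 3.3 (Lower bounds).**

(a) *All dimensions.* Let $d\ge C\ln(ed^*)$ and $d^*\ge C\ln(ed)$. There are a class with VC dimension at most $d$ and dual VC dimension at most $d^*$, and a threat model, such that for all $n\ge1$ and $\eta\ge0$,
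$$\mathcal R_n^{\rm det}\ge c\min\Big\{1,\sqrt{d^*\Big(\eta+\frac dn\ln\big(e+\frac n{dd^*}\big)\Big)}\Big\}.$$

(b) *Halfspaces.* For halfspaces in $\mathbb R^D$ with $D\ge C$, and $\ell_\infty$ balls of any fixed positive radius,
$$\mathcal R_n^{\rm det}\ge c\min\big\{1,\sqrt{D(\eta+D/n)}\big\}.$$

(c) *Every class.* For every class with $d^*\ge C$ there is a threat model with $\mathcal R^{\rm det}_\infty\ge c\min\{1,d^*\eta\}$.

All three statements hold for $\mathcal R^{\rm sto}$ when the leading factor $d^*$ is replaced by $d^*/\ln d^*$, and the leading factor $D$ by $D/\ln D$.

Up to the constant, every class satisfies the two conditions in (a). For such $d,d^*$ and all $n\ge d(d^*)^2$, Theorems 3.1 and 3.3 give
$$\sup_{\mathcal H,\mathcal B}\ \mathcal R_n^{\rm det}\asymp\min\Big\{1,\sqrt{d^*\Big(\eta+\frac dn\ln\frac nd\Big)}\Big\}.$$
For $d\le n<d(d^*)^2$, the two bounds differ by at most a factor $C\sqrt{\ln d^*}$.

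Two consequences stand out. First, even for $\eta=0$, the worst-case sample complexity is $\tilde\Theta(dd^*/\varepsilon^2)$, and (a) allows $d^*=2^{\Omega(d)}$. Halfspaces have $d,d^*\le D+1$, so their sample complexity under $\ell_\infty$ attacks is $\tilde\Theta(D^2/\varepsilon^2)$. Second, by (c), unlimited unlabeled data may not help once $\eta$ reaches $1/d^*$, although each task separately has a nearly perfect robust classifier. An extractor can beat these bounds only by using more information about the task, as DART does through its source labels and pseudo-labels.

The hard instances have a simple structure. An input carries many independent symbols. Each task reads one bit of one symbol on a small set of inputs, and on some inputs the attacker may overwrite one symbol. Any single task is rarely affected. But an extractor that does not know the task must transmit most symbols, so the attacker can write in a secret symbol that a discriminator recognizes.

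Against stochastic extractors this attack needs many symbols to choose from. Our last theorem, proved in Appendix C, shows that the need is real.

**Theorem 3.4 (Few perturbations).** Let $\mathcal X$ be countable and let $\mathcal H$ contain all classifiers. Let $M\ge3$ and $0<\eta\le1/M$. If $|\mathcal B(x)|\le M$ for all $x$, then
$$\mathcal R^{\rm sto}_\infty\le C(M\eta)^{1/3}.$$
Among such instances, there is a finite one with $\mathcal R^{\rm sto}_\infty\ge c(M\eta)^{1/3}$ and a finite one with $\mathcal R^{\rm det}_\infty\ge c$.

## 4 Dual Ensemble of Tasks: an optimal extractor

A natural extractor would concatenate robust classifiers for all plausible tasks. There are exponentially many of these, and their instabilities add up. DUET (**DU**al **E**nsemble of **T**asks) keeps only $N$ of them.

**Inputs as concepts.** An input $x$ defines the function $h\mapsto h(x)$ on $\mathcal H$, and these functions form a class of VC dimension $d^*$. For a tuple $\mathbf h=(h_1,\dots,h_N)$, the vector $\mathbf h(x)=(h_1(x),\dots,h_N(x))$ is a labeled training set for this function. So a head can *learn* $h(x)$ from the features. With $\Pi$ from Theorem 2.2, defined arbitrarily on unrealizable inputs, set
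$$f_{\mathbf h,h}(v)=\Pi\big((h_i,v_i)_{i\le N},\,h\big),\qquad E_{\mathbf h,h}=\{x:f_{\mathbf h,h}(\mathbf h(x))\ne h(x)\}.$$

**Robust replacements.** A hypothesis that is stable on a sample can be unstable on the population [Montasser et al., 2019]. We therefore use each hypothesis only as a pseudo-labeler, and train a robust replacement $u$ for it. The quality of a replacement is
$$R(u,h)=Q\{x:\ u(z)\ne h(x)\text{ for some }z\in\mathcal B(x)\}.$$

**Algorithm DUET.** Split the data into $S_0,S_1,S_2$, each of size $n$. Hats denote frequencies on $S_2$.

1. Let $\mathcal H_0\subseteq\mathcal H$ contain one hypothesis for each labeling of $S_0$ that $\mathcal H$ realizes.
2. For each $h\in\mathcal H_0$, label $S_1$ by $h$ and run the learner of Theorem 2.1 with $\delta=(2en/d)^{-2d}$. Call its output $u_h$.
3. Keep $\mathcal H_1=\{h\in\mathcal H_0:\hat R(u_h,h)\le(30C_0+16)\rho\}$. If this set is empty, return a constant extractor and a constant head.
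4. Find a distribution $\nu$ on $\mathcal H_1^N$ that minimizes $\max_{h\in\mathcal H_1}\mathbb E_{\mathbf h\sim\nu}\hat Q(E_{\mathbf h,h})$.
5. Draw $\mathbf h\sim\nu$. Return $g=(u_{h_1},\dots,u_{h_N})$ and $\mathcal F_0=\{f_{\mathbf h,h}:h\in\mathcal H_1\}$.

The instability is $O(N\rho)$ and the decoding error is $O(d^*/N+N\rho)$. The choice of $N$ balances the two.

## 5 Conclusion

The worst-case divergence and the ideal loss can be controlled together without labels, under any threat model. The optimal error is, up to logarithms, the geometric mean of the dual VC dimension and the single-task adversarial loss.

Our results are statistical, and DUET is not computationally efficient. Its guarantee is in expectation, for each task fixed in advance. The lower bounds concern extractors that protect all heads, and they do not say that every head is vulnerable. Three questions remain: the factors of $\sqrt{\log d^*}$ for small samples and for stochastic extractors, the price when only linear heads must be protected, and efficient algorithms for specific classes.

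---

# Supplementary Material

## A Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** The left side is at most 2, so assume $\rho\le1$. Put $\kappa=d\ln(2en/d)$. Then $\rho=\eta+\kappa/n$, $\kappa\ge d$ and $e^{-\kappa}\le\rho$. Sauer's lemma gives $|\mathcal H_0|\le(en/d)^d\le e^\kappa$.

Fix $h^*\in\mathcal H$ with $L_{\rm adv}(h^*;\mathcal D)\le\eta$. If $h^*$ is not constant on $\mathcal B(x)$, it has an adversarial error at $x$ for either label. Hence $R(h^*,h^*)\le\eta$. Also $\Pr[h^*(x)\ne y]\le\eta$.

We use the multiplicative Chernoff bounds in the following form. If an event is independent of $S_2$, with probability $a$ and frequency $\hat a$, then with probability at least $1-2e^{-t}$,
$$a\le2\hat a+8t/n\qquad\text{and}\qquad\hat a\le2a+8t/n.\tag{4}$$

*Step 1: a nearby pseudo-labeler.* Let $h_0\in\mathcal H_0$ agree with $h^*$ on $S_0$. By Blumer et al. [1989], the probability that some hypothesis agrees with $h^*$ on $S_0$ and differs from it on mass above $\varepsilon$ is at most $2e^\kappa2^{-\varepsilon n/2}$. So, except with probability $e^{-\kappa}$, we have $Q(h_0\ne h^*)\le12\kappa/n$. Therefore
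$$R(h^*,h_0)\le12\rho\qquad\text{and}\qquad\Pr[h_0(x)\ne y]\le12\rho.$$

*Step 2: its replacement is robust.* Given $S_0$, the quantity $R(\cdot,h_0)$ is the adversarial loss on $Q$ labeled by $h_0$. Apply Theorem 2.1 with $\delta=e^{-2\kappa}$. Except with probability $e^{-\kappa}$,
$$R(u_{h_0},h_0)\le C_0(12\rho+3\kappa/n)\le15C_0\rho.$$

*Step 3: validation.* Condition on $S_0$ and on all the $u_h$. Apply (4) with $t=2\kappa$ to the event defining $R(u_h,h)$, for each $h\in\mathcal H_0$. Except with probability $2e^{-\kappa}$, we obtain $h_0\in\mathcal H_1$ and
$$R(u_h,h)\le C_1\rho\quad\text{for all }h\in\mathcal H_1,\qquad C_1=60C_0+48.\tag{5}$$
There are at most $e^{(N+1)\kappa}$ sets $E_{\mathbf h,h}$ with entries in $\mathcal H_0$, and they depend only on $S_0$. Apply (4) to them with $t=(N+2)\kappa$. Except with probability $2e^{-\kappa}$, all of them satisfy
$$Q(E_{\mathbf h,h})\le2\hat Q(E_{\mathbf h,h})+8(N+2)\rho.\tag{6}$$

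*Step 4: the selection game.* Let $\mu$ be any distribution on $\mathcal H_1$. Apply Theorem 2.2 to the function $h\mapsto h(x)$ for each $x\in S_2$, and average over $x$. This gives
$$\mathbb E_{\mathbf h\sim\mu^N,\,h\sim\mu}\,\hat Q(E_{\mathbf h,h})\le\frac{d^*}{N+1}.$$
So every mixed strategy of the maximizing player has a response of at most this value. The game is finite, and the minimax theorem yields
$$\mathbb E_{\mathbf h\sim\nu}\,\hat Q(E_{\mathbf h,h})\le\frac{d^*}{N+1}\qquad\text{for all }h\in\mathcal H_1.\tag{7}$$

*Step 5: combining the bounds.* Suppose none of the exceptional events occurs. By (5), for all $x$ outside a set of mass $C_1N\rho$, we have $g(z)=\mathbf h(x)$ for every $z\in\mathcal B(x)$. Hence $\operatorname{ins}(g;Q)\le C_1N\rho$, and
$$L_{\rm adv}(f_{\mathbf h,h_0}\circ g;\mathcal D)\le C_1N\rho+Q(E_{\mathbf h,h_0})+\Pr[h_0(x)\ne y].$$
The hypothesis $h_0$ is fixed before $\mathbf h$ is drawn. By (6) and (7), the right side has $\nu$-expectation at most $2d^*/(N+1)+CN\rho$. The exceptional events have total probability at most $6e^{-\kappa}\le6\rho$. Finally, $d^*/N\le\sqrt{d^*\rho}$ and $N\rho\le2\sqrt{d^*\rho}$. ∎

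**Proof of Corollary 3.2.** Add to $\mathcal X$ a tagged copy $\bar x$ of every point. Set $\mathcal B(\bar x)=\{\bar x,x\}$ and $h(\bar x)=h(x)$. This leaves $d$ and $d^*$ unchanged.

Let $\mathcal D'$ be the equal mixture of $\mathcal D_T$ and the tagged copy of $\mathcal D_S$. It is an $\eta$-robust task, and the available data suffice to simulate $3n$ draws from its marginal $Q'$. Run DUET on these draws and restrict $g$ to untagged points. Writing $Q_T$ for the target marginal, put
$$\xi=\operatorname{ins}(g;Q_T)+\min_{f'\in\mathcal F_0}\big[L(f'\circ g;\mathcal D_S)+L_{\rm adv}(f'\circ g;\mathcal D_T)\big].$$
Then $\xi\le2\operatorname{ins}(g;Q')+2\min_{f'\in\mathcal F_0}L_{\rm adv}(f'\circ g;\mathcal D')$, so $\mathbb E\,\xi\le C\sqrt{d^*\rho}$.

Let $f'$ attain the minimum in $\xi$. As in Ben-David et al. [2010], the triangle inequality through $f'$ on each domain gives
$$L(f\circ g;\mathcal D_T)\le L(f\circ g;\mathcal D_S)+\tfrac12d_{\mathcal F\Delta\mathcal F}+L(f'\circ g;\mathcal D_S)+L(f'\circ g;\mathcal D_T).$$
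Combine this with $L_{\rm adv}(f\circ g;\mathcal D_T)\le L(f\circ g;\mathcal D_T)+\operatorname{ins}(g;Q_T)$. ∎

## B Proof of Theorem 3.3

### B.1 The construction

**Symbols.** Fix integers $m\ge1$ and $q\ge2$, and let $\ell=\lceil64\ln q\rceil$. Choose a set $\mathcal C$ of $q$ words in $\{\pm1\}^\ell$ such that
$$\#\{j:a_j=+1,\ a'_j=-1\}\ge\ell/8\qquad\text{for all distinct }a,a'\in\mathcal C.\tag{8}$$
Random words work with positive probability, because by Hoeffding's inequality each ordered pair fails with probability at most $e^{-\ell/32}\le q^{-2}$.

**Types.** Let $\Theta$ be a finite set, and let $\mathcal G$ be a family of its subsets, each of size $|\Theta|/p$. For $v:\Theta\to[0,1]$ and $\Gamma\subseteq\Theta$, write $v(\Gamma)$ for the average of $v$ over $\Gamma$. We say that $\mathcal G$ has *strength* $\Lambda$ if, for every $v$ and uniformly random $\Gamma\in\mathcal G$,
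$$\Pr[v(\Gamma)<v(\Theta)-1/16]\le e^{-\Lambda}.$$

**Inputs and hypotheses.** An input is $x=(\theta,x_1,\dots,x_m)$, with type $\theta\in\Theta$ and blocks $x_i\in\{0,\pm1,\pm2\}^\ell$. The set $\mathcal B(x)$ consists of the inputs of the same type whose coordinates each differ from those of $x$ by at most 1. For $i\le m$, $j\le\ell$ and $\Gamma\in\mathcal G$, define
$$h_{i,j,\Gamma}(x)=+1\iff\theta\in\Gamma\ \text{ and }\ x_{ij}>0.$$

**Marginals.** A *hub* is an input whose blocks all lie in $2\mathcal C$. A *bridge of kind $(i,\theta)$* is obtained from a hub of type $\theta$ by setting block $i$ to zero. Let $U$ and $V$ be uniform on hubs and on bridges, respectively.

For $0<w\le1/2$ and $W\subseteq[m]\times\Theta$, let $Q_W$ be $(1-w)U+wV$ conditioned on avoiding the bridges with kind in $W$. Then $Q_W\ge U/2$, and $Q_W\ge wV$ on the remaining bridges.

The hypothesis $h_{i,j,\Gamma}$ is constant on $\mathcal B(x)$ for every hub $x$, and for every bridge $x$ whose kind is not in $\{i\}\times\Gamma$.

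**Resampling.** Given an extractor $g$, let $\pi_\zeta$ be the conditional law of $X\sim U$ given $g(X)=\zeta$. Fix a version that is a distribution on hubs for every $\zeta$. Draw $X'\sim\pi_{g(X)}$, and put
$$v_i(\theta)=\Pr[X'_i\ne X_i\mid X\text{ has type }\theta],\qquad\bar v=\frac1m\sum_{i}v_i(\Theta).$$
These numbers measure how often the features lose a symbol. They depend on $g$ but not on $W$.

### B.2 Accuracy forces the symbols to survive

**Lemma B.1.** Let $\mathcal D_{i,j,\Gamma}$ be $Q_W$ labeled by $h_{i,j,\Gamma}$. For every $g$, $i$ and $\Gamma$,
$$\frac1\ell\sum_j\inf_fL(f\circ g;\mathcal D_{i,j,\Gamma})\ge\frac{v_i(\Gamma)}{16p}.$$

*Proof.* Write $h=h_{i,j,\Gamma}$ and $\alpha=\pi_{g(X)}(h=+1)$. Given the feature, $X$ and $X'$ are i.i.d. So the best head has error under $U$ equal to
$$\begin{aligned}\mathbb E\min(\alpha,1-\alpha)\ge\mathbb E\,\alpha(1-\alpha)&=\Pr[h(X)=+1,\ h(X')=-1]\\&\ge\Pr[\theta(X)\in\Gamma,\ X_{ij}>0,\ X'_{ij}<0].\end{aligned}$$
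By (8), the average of the last expression over $j$ is at least $\frac18\Pr[\theta(X)\in\Gamma,\ X_i\ne X_i']=v_i(\Gamma)/(8p)$. Now use $Q_W\ge U/2$. ∎

### B.3 Surviving symbols can be attacked

**Lemma B.2.** Let $W$ contain at most half of all kinds. Suppose that either $q=16m$, or $q=2$ and $g$ is deterministic. Then
$$\operatorname{div}(g;Q_W)\ge\frac w{34}\Big(\frac14-\bar v\Big).$$

*Proof.* We may assume $\bar v\le1/4$. Write $\beta=\operatorname{div}(g;Q_W)$. Draw $X\sim U$ and an independent uniform $I\in[m]$. Let $B\sim V$ be $X$ with block $I$ set to zero. If a hub $Y$ agrees with $B$ outside block $I$, then their midpoint lies in $\mathcal B(B)\cap\mathcal B(Y)$.

*Case $q=16m$.* Draw an independent uniform secret $s\in(2\mathcal C)^m$. For a hub $y$, let $A_s(y)=\#\{i:y_i=s_i\}$. For any input $z$, define
$$\phi_s(z)=\mathbb E\,\pi_{g(z)}(A_s\ge1),\qquad o_s=\operatorname{osc}_{\phi_s}\in[0,1].$$
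By (1), $\mathbb E_{Q_W}o_s\le2\beta$ for every $s$. Let $Y$ be $X$ with block $I$ replaced by $s_I$. Passing through the midpoint gives
$$\phi_s(Y)-\phi_s(B)\le o_s(B)+o_s(Y).\tag{9}$$
We bound the expectations of the four terms.

- Averaged over $s$, the hub $Y$ is uniform and independent of $I$. If resampling recovers $Y_I=s_I$, then $A_s\ge1$. Hence $\mathbb E\,\phi_s(Y)\ge1-\bar v$.
- The bridge $B$ is independent of $s$. A union bound gives $\mathbb E\,\phi_s(B)\le m/q=1/16$.
- At most half of the bridges are removed, and $Q_W\ge wV$ on the others. Hence $\mathbb E\,o_s(B)\le1/2+2\beta/w$.
- Given $s$, the law of $Y$ has density $(q/m)A_s=16A_s$ with respect to $U$. Since $A_s\le1+\binom{A_s}2$,
$$\mathbb E\,o_s(Y)\le16\cdot4\beta+16\binom m2q^{-2}\le64\beta+\frac1{32}.$$

Substituting in (9) and using $w\le1/2$, we get $13/32-\bar v\le2\beta/w+64\beta\le34\beta/w$.

*Case $q=2$ with $g$ deterministic.* Let $Y$ be $X$ with block $I$ replaced by the other symbol, and write $\iota=\operatorname{ins}(g;Q_W)$. If $g$ is constant on each of $\mathcal B(X)$, $\mathcal B(B)$ and $\mathcal B(Y)$, then $g(X)=g(Y)$. Hence
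$$\Pr[g(X)=g(Y)]\ge1-2\iota-\Big(\frac12+\frac\iota w\Big)-2\iota\ge\frac12-\frac{3\iota}w.$$
When $g(X)=g(Y)$, the probabilities of resampling block $I$ wrongly from $X$ and from $Y$ sum to 1. The pairs $(X,I)$ and $(Y,I)$ have the same law, so
$$2\bar v\ge\Pr[g(X)=g(Y)].\tag{10}$$
Together with (3), this gives $\beta\ge\iota/4\ge\frac w6(\frac14-\bar v)$. ∎

### B.4 The learner cannot locate the task

**Proposition B.3.** Let $\mathcal G$ have strength $\Lambda\ge6$. Read $\mathcal R$ as $\mathcal R^{\rm det}$ if $q=2$, and as $\mathcal R^{\rm sto}$ if $q=16m$. Then:

(i) $\mathcal R_\infty\ge\frac1{544}\min\{\frac1{2p},\ mp\eta\}$.

(ii) If $p\ge2$, then $\mathcal R_n\ge\frac1{544}\min\{\frac1{2p},\ \frac{mp\Lambda}{4n}\}$ for every $\eta\ge0$.

*Proof.* In each case let $w$ be the displayed minimum, which we may assume is positive. Draw $\Gamma_1,\dots,\Gamma_m$ independently and uniformly from $\mathcal G$. In case (i) take $W=\emptyset$. In case (ii) take $W=\bigcup_i\{i\}\times\Gamma_i$, which contains a fraction $1/p\le1/2$ of the kinds.

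The task is $\mathcal D_{i,j,\Gamma_i}$ for a uniform pair $(i,j)$, and the learner's input is independent of this pair. The hypothesis $h_{i,j,\Gamma_i}$ has adversarial loss at most $w/(mp)\le\eta$ in case (i), and zero in case (ii). So the task is always $\eta$-robust.

Let $F_i$ be the event that the learned $g$ satisfies $v_i(\Gamma_i)<v_i(\Theta)-1/16$. We claim that $\Pr[F_i]\le1/16$.

In case (i), $g$ is independent of $\Gamma_i$, so $\Pr[F_i]\le e^{-\Lambda}$.

In case (ii), let $W'=W\setminus(\{i\}\times\Gamma_i)$. The normalizing constants of $Q_W$ and $Q_{W'}$ are at least $1/2$ and differ by $w/(mp)$. Hence, pointwise,
$$Q_W^n\le\Big(1+\frac{2w}{mp}\Big)^nQ_{W'}^n\le e^{\Lambda/2}\,Q_{W'}^n.$$
If the sample came from $Q_{W'}$, then $g$ would be independent of $\Gamma_i$, and $F_i$ would have probability at most $e^{-\Lambda}$. So under $Q_W$ it has probability at most $e^{-\Lambda/2}\le1/16$. This proves the claim.

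Let $a$ be the expected ideal loss and $b$ the expected divergence in this experiment. The claim and Lemma B.1 give
$$\mathbb E\,\bar v\le\frac1m\sum_i\mathbb E\,v_i(\Gamma_i)+\frac18\le16pa+\frac18.$$
Lemma B.2 then gives $b\ge\frac w{34}(\frac18-16pa)$. So either $a\ge1/(256p)$ or $b\ge w/544$. In both cases $a+b\ge w/544$, and the supremum over tasks is at least this average. ∎

We record how $p$ is chosen. For $\gamma>0$, Bertrand's postulate gives a prime $p\in[p_0,2p_0]$, where $p_0=\max\{2,(m\gamma)^{-1/2}\}$. For this prime,
$$\min\Big\{\frac1{2p},\ mp\gamma\Big\}\ge c\min\{1,\sqrt{m\gamma}\}.\tag{11}$$

### B.5 Part (a): lines over a finite field

Let $p$ be prime and let $\Theta=[r]\times\mathbb F_p^2$ be a union of $r$ planes. A member of $\mathcal G$ consists of one non-vertical line in each plane.

*Strength.* The number $v(\Gamma)$ is an average of $r$ independent $[0,1]$-valued variables, and its mean is $v(\Theta)$. Hoeffding's inequality gives strength $r/128$.

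For large $p$ more is true. The $p$ points of a random line are pairwise independent, and each is uniform in its column. So the average of $v$ on the line has variance at most $1/(4p)$. By Chebyshev's inequality, it falls more than $1/32$ below the average on its plane with probability at most $256/p$.

The event $v(\Gamma)<v(\Theta)-1/16$ requires this to happen in at least $r/32$ planes. For $p\ge2^{80}$, its probability is therefore at most
$$2^r(256/p)^{r/32}\le p^{-r/64}.$$
Combining the two estimates, $\mathcal G$ has strength $\Lambda=2^{-13}r\ln p$ for every prime $p$. This is at least 6 when $r\ge C$.

*VC dimension.* Lines cannot shatter three points of a plane, so $\mathcal G$ has VC dimension at most $2r$. If the hypotheses shatter $k\ge2r$ inputs, Sauer's lemma gives $2^k\le m\ell\,(ek/2r)^{2r}$. Hence $k\le C(r+\ln(m\ell))$.

*Dual VC dimension.* Fix $k$ hypotheses. Their values at $x$ are determined by the $m\ell$ bits $\mathbf 1[x_{ij}>0]$, the plane containing $\theta$, and the set of their lines in that plane that pass through $\theta$. Two distinct lines meet at most once, so this last set has at most $1+k+\binom k2$ possibilities. If all patterns occur, then $2^k\le2^{m\ell}r(k+1)^2$. Hence $k\le C(m\ell+\ln r)$.

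*Parameters.* For a small absolute constant $c_1$, take $r=\lfloor c_1d\rfloor$, and take the largest $m$ with $m\ell\le c_1d^*$. Under the assumptions of (a), the two dimensions are at most $d$ and $d^*$. We have $m\ge cd^*$ when $q=2$, and $m\ge cd^*/\ln d^*$ when $q=16m$.

For $\eta>0$, Proposition B.3(i) and (11) with $\gamma=\eta$ give the lower bound $c\min\{1,\sqrt{m\eta}\}$.

For the sampling term, put $y=n/(mr)$ and choose $p$ as in (11) with $\gamma=\frac rn\ln(e+y)$. Then $p\ge\max\{2,\sqrt{y/\ln(e+y)}\}$, so $\ln p\ge c\ln(e+y)$ and $\Lambda/(4n)\ge c\gamma$. Proposition B.3(ii) gives the lower bound $c\min\{1,\sqrt{m\gamma}\}$. Since $y\ge n/(dd^*)$, the larger of the two bounds has the order claimed in (a).

To obtain one instance for all $n$ and $\eta$, take the disjoint union over all primes $p$, with each hypothesis equal to $-1$ outside its own component. The all-positive pattern forces any shattered set, primal or dual, to lie in a single component. So neither dimension bound changes. ∎

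### B.6 Part (b): halfspaces

By scaling, assume the radius is 1. Let $\Theta=[r]\times[p]$, and let $\mathcal G$ consist of all sets $\Gamma=\{(k,t_k):k\le r\}$. By Hoeffding's inequality, $\mathcal G$ has strength $r/128$.

Embed the inputs in $\mathbb R^{3r}\times\mathbb R^{m\ell}$. The blocks are kept as they are, and the type $(k,t)$ is sent to $\sigma\,e_k\otimes(1,t,t^2)$, where $\sigma=40r(p+1)^2$. On $\mathbb R^{3r}$, define the linear form
$$\lambda_\Gamma(y)=\frac1\sigma\sum_k\big(t_k^2\,y_{k,0}-2t_k\,y_{k,1}+y_{k,2}\big).$$
At the image of $(k,t)$ it equals $(t-t_k)^2$, which is 0 on $\Gamma$ and at least 1 elsewhere. A unit $\ell_\infty$ perturbation changes it by at most $1/40$.

Consider the halfspace $\{x_{ij}-4\lambda_\Gamma(y)>0\}$ on the unit ball around a hub or a bridge.

- If the type is not in $\Gamma$, the expression is at most $3-4+0.1<0$ throughout the ball.
- If the type is in $\Gamma$ and the center has $x_{ij}=\pm2$, the expression has that sign throughout the ball.
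- The remaining centers are the bridges with kind in $\{i\}\times\Gamma$. There the expression is 0, so the label is $-1$.

So this halfspace agrees with $h_{i,j,\Gamma}$ on all hubs and bridges, and it is unstable only at the same bridges. The tasks of Proposition B.3 are therefore $\eta$-robust for halfspaces.

The finite perturbation sets lie inside the $\ell_\infty$ balls. Restricting an extractor to the embedded inputs thus preserves its ideal loss and does not increase its divergence, and Proposition B.3 applies. Take $r=\lfloor D/6\rfloor$ and the largest $m$ with $m\ell\le D/2$, and pad with zero coordinates. Applying (11) with $\gamma=\max\{\eta,r/n\}$ proves (b). ∎

### B.7 Part (c): an arbitrary class

Use a single type, so that $p=1$, $\mathcal G=\{\Theta\}$, and $\mathcal G$ has every strength. Take the largest $m$ with $3m\ell\le d^*$.

Encode each coordinate $x_{ij}$ by three bits: the bit $\mathbf 1[x_{ij}>0]$ and two bits for $|x_{ij}|$. Fix $3m\ell$ hypotheses of the given class on which every sign pattern occurs. Send each constructed input to a point of $\mathcal X$ that realizes its code. This map is injective, and each $h_{i,j,\Theta}$ becomes the restriction of one of the fixed hypotheses.

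Transport the threat model along the map, and set $\mathcal B(x)=\{x\}$ elsewhere. Proposition B.3(i) gives $\mathcal R_\infty\ge c\min\{1,m\eta\}$. As before, $m\ge cd^*$ for $q=2$ and $m\ge cd^*/\ln d^*$ for $q=16m$. ∎

## C Proof of Theorem 3.4

**Upper bound.** Let $K(x,\cdot)=\frac12\delta_x+\frac12\mathrm{Unif}(\mathcal B(x))$. Let $\mu$ be the law of $z$ when $x\sim Q$ and $z\sim K(x,\cdot)$. Then $Q\le2\mu$, and every perturbation of a point in the support of $Q$ lies in the support of $\mu$.

Define a Markov chain $P$ on that support. From $z$, draw $x$ from its conditional law given $z$, and then draw the next state from $K(x,\cdot)$. As an operator, $P=K^*K$, where $K:L^2(\mu)\to L^2(Q)$ is a contraction. So $P$ is self-adjoint with spectrum in $[0,1]$, and $\mu$ is stationary. Let $g(z)$ be the state after $t$ steps from $z$, and define $g$ arbitrarily off the support.

For $\psi:\mathcal X\to[0,1]$ and $\phi=P^t\psi$,
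$$\mathbb E_{x\sim Q}\operatorname{Var}_{K(x,\cdot)}(\phi)=\langle\phi,(I-P)\phi\rangle_\mu\le\max_{\lambda\in[0,1]}\lambda^{2t}(1-\lambda)\le\frac1{2t}.$$
For every $z\in\mathcal B(x)$,
$$\operatorname{Var}_{K(x,\cdot)}(\phi)\ge K(x,x)K(x,z)(\phi(z)-\phi(x))^2\ge\frac{(\phi(z)-\phi(x))^2}{4M}.$$
By Cauchy–Schwarz, $\mathbb E_Q\max_{z\in\mathcal B(x)}|\phi(z)-\phi(x)|\le\sqrt{2M/t}$. Since $\psi$ was arbitrary, $\operatorname{div}(g;Q)\le\sqrt{2M/t}$.

Now let $L_{\rm adv}(h;\mathcal D)\le\eta$, and use $h$ itself as the head. A step can change the value of $h$ only if $h$ is not constant on $\mathcal B(x)$ for the intermediate point $x$. In the stationary chain that point has law $Q$, so this has probability at most $\eta$ per step. As $Q\le2\mu$, we get $L(h\circ g;\mathcal D)\le\eta+2t\eta$. Taking $t=\lceil M^{1/3}\eta^{-2/3}\rceil$ proves the upper bound.

**Lower bounds.** Use the construction of Appendix B.1 with $\Theta=[p]$, $\mathcal G$ the singletons, $w=1/2$ and $W=\emptyset$. Keep only the hubs and bridges, and change the threat model as follows. A hub cannot be perturbed. A bridge can stay in place or move to any of the $q$ hubs obtained by filling its empty block. Thus $|\mathcal B(x)|\le q+1$.

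Each $h_{i,j,\Gamma}$ has adversarial loss at most $1/(2mp)$ on its task. Lemma B.1 does not use the threat model, so the ideal loss averaged over all these tasks is at least $\bar v/(16p)$.

*Deterministic extractors.* Take $q=2$, $p=1$ and $m\ge1/\eta$. In the notation of the second case of Lemma B.2, both $X$ and $Y$ lie in $\mathcal B(B)$. By (10) and (3),
$$2\bar v\ge1-2\operatorname{ins}(g;Q_\emptyset)\ge1-8\operatorname{div}(g;Q_\emptyset).$$
So the divergence plus the average ideal loss is at least an absolute constant.

*Stochastic extractors.* Take $q=M-1$, $p=\lceil(M\eta)^{-1/3}\rceil$ and $m=Mp^2$. Then $1/(2mp)\le\eta$.

Let $J\sim\mathrm{Bin}(m-1,1/q)$ and let $k$ be a mode of $J$. The variance of $J$ is at most $m/q\le2p^2$, so Chebyshev's inequality gives $\Pr[J=k]\ge c/p$.

Draw $s,I,B,Y$ as in the first case of Lemma B.2, and use the test $\phi_s(z)=\mathbb E\,\pi_{g(z)}(A_s>k)$. Whether we resample from $g(B)$ or from $g(Y)$, the symbols $(s_i)_{i\ne I}$ are independent of the resampled hub and of $s_I$. The number of agreements outside block $I$ is therefore distributed as $J$, independently of whether block $I$ agrees. Block $I$ agrees with probability $1/q$ when we start from $B$, and with probability $1-\bar v$ when we start from $Y$. Hence
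$$\mathbb E[\phi_s(Y)-\phi_s(B)]=\Big(1-\bar v-\frac1q\Big)\Pr[J=k].$$

For each fixed $s$, sending $B$ to $Y$ is an attack, and the bridges have mass $1/2$. So $\operatorname{div}(g;Q_\emptyset)\ge\frac cp\max\{0,\frac12-\bar v\}$. Adding the average ideal loss $\bar v/(16p)$, the total is at least $c/p\ge c(M\eta)^{1/3}$ for every $g$. ∎
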